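# Likelihood Adjusted Semidefinite Programs Can Require Separation Exponential in the Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood adjusted semidefinite program (LA-SDP) of Zhuang, Chen and Yang extends relaxed $K$-means to Gaussian clusters of different shapes. Its iterative version (iLA-SDP) also estimates the covariance matrices. We show that the worst-case squared separation needed by this relaxation is $e^{K}$, up to polynomial factors in $K$ and an additive term of order $p+\log n$. Our setting has $n$ points in $\mathbb R^p$, forming $K$ clusters of equal size, with $K,p\le n^{1/20}$. For $p\ge 50K^2\log n$ and squared separation up to a constant times $e^K/K^2$, we construct a mixture on which LA-SDP fails although it is given the true covariances. We also construct an isotropic mixture on which *one* wrong initial label prevents every iterate of iLA-SDP from being the true membership matrix. Conversely, at squared separation of order $K^{10}e^K+p+\log n$ in the pairwise averaged covariance metric, the true partition uniquely maximizes the relaxed likelihood. This holds for covariances of arbitrary shapes, subject to mild determinant bounds. Under the same bounds, the unrelaxed likelihood needs only $K^{O(1)}+O(p+\log n)$. The exponential loss is therefore caused by the relaxation.

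## 1. Introduction

Semidefinite programming (SDP) gives some of the strongest guarantees for clustering a Gaussian mixture model (GMM). Suppose the clusters are balanced, their covariances are the identity, and the dimension is at most the cluster size. The relaxed $K$-means of Peng and Wei (2007) then recovers the partition once the squared distance $\Delta^2$ between centroids is of order $K+\log n$ (Royer, 2017; Giraud and Verzelen, 2019). For slowly growing $K$, it attains the information-theoretic threshold (X. Chen and Yang, 2021; J. Chen and Yang, 2026).

Zhuang, Chen and Yang (2023) carried this approach over to heterogeneous data. Their LA-SDP has one membership matrix for each covariance, and their iLA-SDP alternates between this program and covariance estimation. With known covariances, they give sufficient conditions for exact recovery that involve a measure $M$ of covariance heterogeneity. They also show that iLA-SDP improves its objective monotonically. Their experiments suggest that it tolerates perturbed initial labels and avoids the centroid configurations that trap the EM algorithm (Jin et al., 2016).

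It is natural to ask how far these results can be improved. Does polynomial separation suffice whatever the cluster shapes? Does a nearly correct initialization suffice for iLA-SDP, at least on isotropic data? When $K$ grows, even as slowly as a large multiple of $\log\log n$, both answers are negative.

**Our contributions.** We consider equal cluster sizes, $K,p\le n^{1/20}$, and the determinant bounds of Section 2.

First, for $p\ge50K^2\log n$, we give three examples in which the SDP solution is wrong up to $\Delta^2\asymp e^K/K^2$ (Theorem 1). They cover the oracle LA-SDP, iLA-SDP with one wrong initial label, and iLA-SDP with randomly perturbed labels. Monotonicity makes the failure permanent, because the first iterate already has a better objective value than the truth. In the oracle example with $\Delta^2\ge p^3$, spectral rounding with exact $K$-means fails as well (Proposition 2).

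Second, we prove that the exponent is sharp. At squared separation of order $K^{10}e^K+p+\log n$, the truth is the global optimum over memberships and covariances jointly, with no dependence on $M$ (Theorem 3). In two of the examples this yields an all-or-nothing transition at $\log\Delta^2\sim K$ (Corollary 4). Theorem 3 does not say that iLA-SDP finds the optimum from an arbitrary start.

Third, the same certificate shows that the unrelaxed likelihood succeeds at polynomial separation (Theorem 5).

Section 2 fixes the formulation, Section 3 states the results, and Section 4 discusses their limits. The Appendix contains related work and all proofs.

## 2. Model-based clustering: the relaxed likelihood

Let $G_1^*,\dots,G_K^*$ partition $[n]$ into $K\ge2$ sets of size $m=n/K$. We observe
$$X_i=\mu_l+\Sigma_l^{1/2}\xi_i\quad(i\in G_l^*),\qquad \xi_i\overset{\rm iid}{\sim}\mathcal N(0,I_p).$$
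Throughout, we assume
$$K,p\le n^{1/20},\qquad \big|\log|\Sigma_l|\big|\le\tfrac12n^{1/10}\quad(l\in[K]).\tag{1}$$
"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, along any sequence of models satisfying the hypotheses. The letter $C$ denotes absolute constants that may change from line to line. We measure separation by
$$\rho_{ll'}^2=(\mu_l-\mu_{l'})^T\Big(\frac{\Sigma_l+\Sigma_{l'}}2\Big)^{-1}(\mu_l-\mu_{l'}),\qquad \Delta^2=\min_{l\ne l'}\rho_{ll'}^2 .$$
In all our examples this equals the separation $\min_{l\ne l'}\|\Sigma_l^{-1/2}(\mu_l-\mu_{l'})\|^2$ used by Zhuang et al.

For a candidate covariance $\Gamma\succ0$, define the cost matrix
$$c_\Gamma(i,j)=\log|\Gamma|+\tfrac12(X_i-X_j)^T\Gamma^{-1}(X_i-X_j).$$
It is the negative of the LA-SDP similarity matrix. A matrix is *doubly nonnegative* if it is positive semidefinite and has nonnegative entries. A tuple $\mathbf Z=(Z_1,\dots,Z_K)$ of doubly nonnegative matrices is *feasible* if its sum $Z$ satisfies $Z\mathbf 1=\mathbf 1$ and $\operatorname{tr}Z=K$. Put
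$$F(\mathbf Z,\boldsymbol\Gamma)=\frac1n\sum_{k=1}^K\langle c_{\Gamma_k},Z_k\rangle .\tag{2}$$
When $Z_k=\mathbf 1_{G_k}\mathbf 1_{G_k}^T/|G_k|$ for a partition $(G_k)$, this is the negative profile log-likelihood, up to scaling and an additive constant. The *oracle LA-SDP* minimizes $F(\cdot,\boldsymbol\Sigma)$ over feasible tuples.

A *run of iLA-SDP* from $\boldsymbol\Gamma^{(0)}$ is a finite or infinite sequence, with positive definite covariances, such that
$$\mathbf Z^{(s)}\in\arg\min F(\cdot,\boldsymbol\Gamma^{(s-1)}),\qquad F(\mathbf Z^{(s)},\boldsymbol\Gamma^{(s)})\le F(\mathbf Z^{(s)},\boldsymbol\Gamma^{(s-1)}).$$
This includes the iterations of Algorithm 1 of Zhuang et al., with any rule for ties and empty components. Starting *from a partition* means that $\boldsymbol\Gamma^{(0)}$ consists of the sample covariances of its groups.

Gaussian likelihoods are unbounded near singular covariances. We call $\Gamma\succ0$ *admissible* if $\log|\Gamma|\ge-n^{1/10}$, and we indicate where this restriction is needed.

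Let $S_l$ be the sample covariance of $G_l^*$, with divisor $m$. The true membership matrix and its objective value are
$$Z^*=\frac1m\sum_l\mathbf 1_{G_l^*}\mathbf 1_{G_l^*}^T,\qquad F^*=p+\frac1K\sum_l\log|S_l|.$$
Exact recovery means $Z=Z^*$. We measure partial recovery by the share of mass placed within true clusters,
$$\omega(Z)=\frac1n\sum_l\sum_{i,j\in G_l^*}Z_{ij}=\frac{\langle Z,Z^*\rangle}{K}.$$
The uninformative matrix $\mathbf 1\mathbf 1^T/n$ has $\omega=1/K$. For feasible tuples, $\omega(Z)=1$ only if $Z=Z^*$. Indeed, $Z$ is then block diagonal, and $\langle I-Z^*,Z\rangle=0$ forces each block to be constant.

## 3. The separation required by likelihood adjusted SDPs

### 3.1. Lower bounds for oracle and iterative LA-SDP

Fix $\Delta\ge1$. Set $v=K^2\Delta^2$ and write $\Lambda_v=\operatorname{diag}(v,1,\dots,1)$. In each example, $\mu_l=l\Delta e_1$ and $\Sigma_l=I$ for $l<K$. The examples differ in the last cluster and in the initialization.

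* **Example A (one elongated cluster).** Take $\Sigma_K=\Lambda_v$ and $\mu_K=(K-1+\sqrt v)\Delta e_1$. Start from the true covariances or from the true partition. In the former case, $\mathbf Z^{(1)}$ solves the oracle LA-SDP.
* **Example B (one wrong label).** Take $\Sigma_K=I$ and $\mu_K=\mu_1+\sqrt{m(v-1)}\,e_1$. Start from the true partition with one point of $G_K^*$ moved to the first group.
* **Example C (perturbed labels).** Take $\Sigma_K=I$ and $\mu_K=K\Delta e_1$, and fix $\alpha\in(0,1]$. Start from the partition obtained by replacing each true label, independently with probability $\alpha$, by a uniform label. The case $\alpha=1$ is a random partition.

In Examples A and B we set $\alpha=1$ in the formulas below.

**Theorem 1 (Failure at exponentially large separation).** *Suppose that*
$$p\ge50K^2\log n,\qquad 1\le\Delta^2\le e^{K-4/\alpha}/K^2 .$$
*Each example has separation $\Delta$, and w.h.p. the following hold for every run and every $s\ge1$.*

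1. *We have $F(\mathbf Z^{(s)},\boldsymbol\Gamma^{(s-1)})\le F^*-1$ and $Z^{(s)}\ne Z^*$.*
2. *If the covariances $\boldsymbol\Gamma^{(s-1)}$ are admissible, as they are for $s=1$, then*
$$\omega(Z^{(s)})\le\frac{12\log K+C/\alpha}{K-\log\Delta^2}.$$

*Both conclusions also hold for any minimizer of $F$ over feasible memberships and admissible covariances.*

For instance, take $K=\lceil a\log\log n\rceil$ with a fixed $a\ge5$, and $p=\lceil50K^2\log n\rceil$. The theorem then applies at $\Delta^2=(\log n)^{a-1}$. At this separation, ordinary relaxed $K$-means recovers the partition in Examples B and C. Example A does not contradict the recovery theorem of Zhuang et al., since their heterogeneity parameter is $M=K^2\Delta^2$ here.

The mechanism is as follows. An elongated covariance lets the program merge $L$ collinear clusters at a cost of about $\log(L^2\Delta^2)$ per point. Merging frees $L-1$ units of trace. The relaxation can spread this trace over many pure-noise directions without creating a negative entry, and it gains about $L-1$ per point by doing so. The gain is linear in the number of clusters, while the cost is only logarithmic in the separation. In Example B, one misplaced point supplies the elongated covariance.

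Zhuang et al. extract labels by applying $K$-means to the leading eigenvectors. This does not rescue the oracle program.

**Proposition 2 (Failure of spectral rounding).** *In Example A, assume the hypotheses of Theorem 1 and $\Delta^2\ge p^3$. Let $\Phi\in\mathbb R^{n\times K}$ contain orthonormal leading eigenvectors of the sum $\hat Z$ of any oracle LA-SDP solution. Let $Z^\circ$ be the membership matrix of the two groups $G_K^*$ and $[n]\setminus G_K^*$. Then w.h.p.*
$$\|(Z^*-Z^\circ)\Phi\|_F=o(1),$$
*and the true partition does not minimize the $K$-means objective of the rows of $\Phi$.*

The embedding is thus asymptotically orthogonal to every contrast among the first $K-1$ clusters.

### 3.2. A matching upper bound under unknown covariance matrices

**Theorem 3 (Exact recovery for the relaxed likelihood).** *There is an absolute constant $C_0$ with the following property. If*
$$\Delta^2\ge C_0\,(K^{10}e^K+p+\log n),$$
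*then w.h.p., for all feasible $\mathbf Z$ and all admissible $\boldsymbol\Gamma$,*
$$F(\mathbf Z,\boldsymbol\Gamma)\ge F^*+1-\omega(Z).\tag{3}$$
*Consequently the joint minimum is $F^*$, and every joint minimizer has $Z=Z^*$. Moreover, every oracle LA-SDP solution satisfies $\omega(\hat Z)\ge1-n^{-4/5}$.*

No condition number is bounded here, and the covariances need not be either close to or separated from one another.

**Corollary 4 (All-or-nothing transition).** *Suppose $50K^2\log n\le p\le e^K$ and $\Delta^2=e^{cK}$ for a fixed $c>0$. In Examples A and B, uniformly over iterates computed with admissible covariances, $\omega(Z^{(s)})$ converges in probability to $0$ if $c<1$, and to $1$ if $c>1$.*

### 3.3. Comparison with the unrelaxed likelihood

**Theorem 5 (Polynomial separation suffices before relaxation).** *There is an absolute constant $C_0$ with the following property. If $\Delta^2\ge K^{C_0}+C_0(p+\log n)$, then w.h.p. (3) holds for all partitions into $K$ nonempty groups and all admissible covariances. In particular, the true partition is the unique maximum likelihood partition over this class, up to relabeling.*

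## 4. Discussion

The objective of LA-SDP agrees with the likelihood on partitions, but its fractional feasible points change the worst-case dependence on $K$ from polynomial to exponential. Below the threshold, a better optimizer or a best-of-many-restarts rule cannot restore exactness, because the objective itself prefers a wrong solution.

Our results are asymptotic, and the examples do not cover the small values of $K$ in the experiments of Zhuang et al. We have not determined the threshold when $p\ll K^2\log n$. The factor $K^{10}$, the additive term $p$ and the exponents in (1) are not optimized. Finally, Theorem 1 concerns the membership matrices. We prove failure after spectral rounding only for the oracle program.

## References

Chen, J. and Yang, Y. (2026). Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677.

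Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory*. arXiv:2001.01194.

Chen, X. and Zhang, A. Y. (2021). Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.

Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

Giraud, C. and Verzelen, N. (2019). Partial recovery bounds for clustering with the relaxed $K$-means. arXiv:1807.07547.

Huang, C. and Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates. arXiv:2502.02580.

Iguchi, T., Mixon, D. G., Peterson, J. and Villar, S. (2015). On the tightness of an SDP relaxation of $k$-means. arXiv:1505.04778.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J. and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *NeurIPS*.

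Montanari, A. and Sen, S. (2016). Semidefinite programs on sparse random graphs and their application to community detection. *STOC*.

Peng, J. and Wei, Y. (2007). Approximating $K$-means-type clustering via semidefinite programming. *SIAM J. Optim.*

Royer, M. (2017). Adaptive clustering through semidefinite programming. *NeurIPS*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhuang, Y., Chen, X. and Yang, Y. (2023). Likelihood adjusted semidefinite programs for clustering heterogeneous data. *ICML*. arXiv:2209.15097.

## A. Appendix

**Related works.** Chen and Zhang (2021) and Huang and Gu (2025) obtain sharp error exponents for anisotropic mixtures by iterative refinement. Their results for unequal covariances assume bounded $K$ and comparable eigenvalues. The closest negative result is that of Davis, Díaz and Wang (2021). For two clusters with an unknown common covariance, they note that the whitened Gram matrix is a projection, so its spectrum does not distinguish signal from noise. They give evidence of computational hardness when $n\ll p^2$. Our obstruction has a related origin, but it is driven by $K$, holds for $n\ge p^{20}$, and persists with known covariances.

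Feasible points built from the noise eigenspace are a standard way to bound random SDPs; see, for example, Montanari and Sen (2016). The far cluster in Example B is inspired by Jin et al. (2016). Our upper bounds use multipliers of the kind found in Iguchi et al. (2015), X. Chen and Yang (2021) and Zhuang et al. (2023). The new step is to make one certificate valid for all admissible covariances at once.

### A.1. Notation and concentration

Put $q=p+\log n$ and $\varepsilon=n^{-2/5}$. Let $J$ denote an all-ones matrix, and let $Y_{ll'}$ be the $G_l^*\times G_{l'}^*$ block of a matrix $Y$. Let $\bar\xi_l$ and $\Xi_l$ be the sample mean and covariance of $(\xi_i)_{i\in G_l^*}$. For $i\in G_l^*$, set $x_i=\Xi_l^{-1/2}(\xi_i-\bar\xi_l)$. Within each cluster, the $x_i$ have mean zero and covariance exactly $I$.

**Lemma 6 (Regularity of the sample).** *W.h.p. the following hold for all $i,l,l'$.*

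1. *$\|\xi_i\|^2\le Cq$ and $\|\bar\xi_l\|+\|\Xi_l-I\|\le C\sqrt{q/m}$. Hence $\|x_i-\xi_i\|\le\varepsilon$.*
2. *For every symmetric $E$, $\;m^{-1}\sum_{i\in G_l^*}(x_i^TEx_i-\operatorname{tr}E)^2\le3\|E\|_F^2$.*
3. *For every polynomial $f$ of degree at most two on $\mathbb R^{2p}$, the fraction of pairs in $G_l^*\times G_{l'}^*$ with $f(\xi_i,\xi_j)>0$ is within $\varepsilon$ of $\mathbb P(f(\xi,\xi')>0)$. Here $\xi,\xi'$ are independent standard Gaussian vectors.*

*Proof.* Part 1 is standard Gaussian concentration (Vershynin, 2018, Theorems 3.1.1 and 4.6.1), together with $\sqrt{q/m}=O(n^{-9/20})$.

For part 2, Chebyshev's inequality puts all $Kp^4$ empirical fourth moments of the $\xi_i$ within $n^{-1/4}$ of their expectations, except with probability $O(Kp^4n^{1/2}/m)=o(1)$. Replacing $\xi_i$ by $x_i$ changes each moment by $O(q^{3/2}\varepsilon)=o(n^{-1/4})$. The average in part 2 is therefore $(2+O(p^2n^{-1/4}))\|E\|_F^2$.

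For part 3, the sets $\{f>0\}$ have VC dimension $O(p^2)$. For $k$ iid observations and a class of VC dimension $d$, the expected uniform deviation is at most $C\sqrt{d/k}$ (Vershynin, 2018, Theorem 8.3.23). An average over pairs of distinct indices is an average, over matchings, of means of at least $\lfloor m/2\rfloor$ iid terms. Diagonal pairs contribute at most $1/m$. By Jensen's inequality, the expected uniform deviation is $O(p/\sqrt m)$. Changing one observation changes the deviation by at most $2/m$. The bounded differences inequality and a union bound then give $O((p+\sqrt{\log n})/\sqrt m)=o(\varepsilon)$. ∎

We work on this event from now on. Integrating the tails in part 3 gives
$$\frac1{m^2}\sum_{G_l^*\times G_{l'}^*}f(\xi_i,\xi_j)_+^2\le\mathbb Ef(\xi,\xi')_+^2+B^2\varepsilon\tag{4}$$
whenever $f\le B$ on these pairs.

For $i\in G_l^*$, put $a_i=\log|S_l|+\|x_i\|^2$. Define
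$$h_\Gamma(i,j)=c_\Gamma(i,j)-\tfrac12(a_i+a_j),\qquad D_l(\Gamma)=\operatorname{tr}(\Gamma^{-1}S_l)-p-\log|\Gamma^{-1}S_l|\ge0 .$$
The mean entry of the block $(h_\Gamma)_{ll}$ is $D_l(\Gamma)$.

For a doubly nonnegative $Y$, define
$$t_l=m\operatorname{tr}Y_{ll},\quad w_l=\mathbf 1^TY_{ll}\mathbf 1\le t_l,\quad \chi(Y)=\sum_l(t_l-w_l),\quad\theta(Y)=\sum_{l\ne l'}\mathbf 1^TY_{ll'}\mathbf 1 .$$
Thus $\chi(Y)=m\langle I-Z^*,Y\rangle$ measures excess trace, and $\theta(Y)$ is the mass between clusters. Every feasible tuple satisfies
$$n(F-F^*)=\sum_k\langle h_{\Gamma_k},Z_k\rangle,\qquad \sum_k\chi(Z_k)=\sum_k\theta(Z_k)=n(1-\omega(Z)).\tag{5}$$

### A.2. Bounds that are uniform in the candidate covariance

For a pair $l,l'$, put $\bar\Sigma=(\Sigma_l+\Sigma_{l'})/2$ and $R_{ll'}=\Sigma_l^{1/2}\bar\Sigma^{-1}\Sigma_{l'}^{1/2}$. Define
$$Q_{ij}=x_i^TR_{ll'}x_j\quad(i\in G_l^*,\ j\in G_{l'}^*),\qquad g_\Gamma=h_\Gamma+Q .$$
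The matrix $Q$ does not depend on $\Gamma$. It carries the part of the gain that is linear in $K$.

We have $\|R_{ll'}\|\le1$. To see this, set $A=(\Sigma_l^{1/2},\Sigma_{l'}^{1/2})$. Then $R_{ll'}$ is an off-diagonal block of the orthogonal matrix $2A^T(AA^T)^{-1}A-I$. Also, $Q_{ll}/m$ is a projection that annihilates $\mathbf 1$.

Let $Q'$ be obtained from $Q$ by setting any symmetric collection of blocks to zero. For $z\in\mathbb R^n$ and $b_l=\sum_{i\in G_l^*}z_ix_i$,
$$z^TQ'z\le\Big(\sum_l\|b_l\|\Big)^2\le K\sum_l\|b_l\|^2\le Km\,z^T(I-Z^*)z .$$
Therefore
$$\langle Q',Y\rangle\le K\chi(Y),\qquad\langle Q_{ll},Y_{ll}\rangle\le t_l-w_l.\tag{6}$$

**Lemma 7 (Logarithmic cost of joining two clusters).** *For all $l,l'$ (possibly equal), all admissible $\Gamma$ and all $|u|\le n^{1/10}$,*
$$\frac1{m^2}\sum_{G_l^*\times G_{l'}^*}\big(u-g_\Gamma(i,j)\big)_+^2\le C\Big(\frac{e^u}{1+\rho_{ll'}^2}\Big)^{1/5}+Cn^{-1/5}.$$

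*Proof.* Write $\rho=\rho_{ll'}$ and $\delta=(\mu_l-\mu_{l'})/\sqrt2$. Let
$$y=\delta+(\Sigma_l^{1/2}\xi-\Sigma_{l'}^{1/2}\xi')/\sqrt2\sim\mathcal N(\delta,\bar\Sigma).$$
Consider the quadratic polynomial
$$T(\xi,\xi')=\log|\Gamma|+y^T\Gamma^{-1}y-\tfrac12\big(\log|\Sigma_l|+\|\xi\|^2+\log|\Sigma_{l'}|+\|\xi'\|^2\big)+\xi^TR_{ll'}\xi'.$$
By Lemma 6(1), $|g_\Gamma(i,j)-T(\xi_i,\xi_j)|\le1$. This difference does not depend on $\Gamma$.

Let $\mathcal L$ be the density ratio of $\mathcal N(0,\Gamma)$ to $\mathcal N(\delta,\bar\Sigma)$, evaluated at $y$. Put $P=\Sigma_l^{1/2}\bar\Sigma^{-1}\Sigma_l^{1/2}$, and define $P'$ in the same way from $\Sigma_{l'}$. Expanding $(y-\delta)^T\bar\Sigma^{-1}(y-\delta)$ gives $T=-2\log\mathcal L+\psi$, where
$$\psi=\tfrac12\big[\xi^T(P-I)\xi-\log|P|\big]+\tfrac12\big[\xi'^T(P'-I)\xi'-\log|P'|\big].$$
Since $e^{-\psi}$ is a Gaussian density ratio, $\mathbb Ee^{-\psi}=1$. Hölder's inequality yields
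$$\mathbb Ee^{-T/5}\le(\mathbb E\mathcal L^{1/2})^{4/5}.$$

The Hellinger affinity $\mathbb E\mathcal L^{1/2}$ is at most one, and it does not decrease when both laws are projected. For $\rho>0$, project onto $\bar\Sigma^{-1}\delta$ and rescale. The two laws become $\mathcal N(0,\sigma^2)$ and $\mathcal N(\rho/\sqrt2,1)$ for some $\sigma>0$. The fourth power of their affinity is
$$\frac{4\sigma^2}{(1+\sigma^2)^2}\exp\Big(-\frac{\rho^2}{2(1+\sigma^2)}\Big)\le\sup_{z>0}\frac4z e^{-\rho^2/(2z)}\le\frac3{\rho^2}.$$
Hence $\mathbb Ee^{-T/5}\le(4/(1+\rho^2))^{1/5}$ for every $\Gamma$.

Apply (4) to $f=u+1-T$, using $f_+^2\le50e^{f/5}$. By (1) and admissibility we may take $B=4n^{1/10}$, so that $B^2\varepsilon=16n^{-1/5}$. ∎

**Lemma 8 (Slack within a cluster).** *There is an absolute constant $C_1$ such that, for every $l$, every admissible $\Gamma$ and every doubly nonnegative $Y$,*
$$\langle(h_\Gamma)_{ll},Y_{ll}\rangle\ge\tfrac14\min\{D_l(\Gamma),1\}\,t_l-C_1(t_l-w_l).$$

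*Proof.* We restrict all matrices to the block $ll$. By homogeneity, assume $w_l=1$. Write $t=t_l=1+\chi$ and $D=D_l(\Gamma)$. Note that $m\|Y\|_F\le t$.

Suppose first that $\chi>1/600$. Lemma 7 with $u=0$, Cauchy–Schwarz and (6) give $\langle h_\Gamma,Y\rangle\ge-Ct-\chi$. This suffices, because $t\le601\chi$.

Now suppose $\chi\le1/600$. Put $A_l=\Sigma_l^{1/2}\Xi_l^{1/2}$ and $E=A_l^T\Gamma^{-1}A_l-I$. Since $X_i-X_j=A_l(x_i-x_j)$,
$$h_\Gamma(i,j)=D+r_{ij}-x_i^Tx_j,\qquad r_{ij}=\tfrac12(d_i+d_j)-x_i^TEx_j,\qquad d_i=x_i^TEx_i-\operatorname{tr}E .$$
The $d_i$ and the $x_i$ both sum to zero. Hence $\sum r_{ij}=0$, and Lemma 6(2) gives
$$m^{-2}\|r\|_F^2=\frac1{2m}\sum_i d_i^2+\|E\|_F^2\le3\|E\|_F^2 .$$
Also, $m^2\|Y-J/m^2\|_F^2\le t^2-1\le3\chi$.

Apply $z-\log(1+z)\ge z^2/(2+2|z|)$ to the eigenvalues of $E$. This gives $D\ge\|E\|_F^2/(2+2\|E\|_F)$, so $\|E\|_F\le2D+\sqrt{2D}$. It follows that
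$$|\langle r,Y\rangle|=|\langle r,Y-J/m^2\rangle|\le3\sqrt\chi\,(2D+\sqrt{2D})\le D/2+18\chi .$$
With (6), we obtain $\langle h_\Gamma,Y\rangle\ge D/2-19\chi$. Since $t\le2$, the lemma follows. ∎

**Lemma 9 (A covariance that fits one cluster cannot join it to another).** *W.h.p., for all $l\ne l'$, $i\in G_l^*$, $j\in G_{l'}^*$ and all $\Gamma$ with $D_l(\Gamma)\le1$,*
$$h_\Gamma(i,j)\ge\rho_{ll'}^2/128-Cq .$$

*Proof.* The eigenvalues of $\Gamma^{-1}S_l$ lie in $[1/8,4]$. Hence $\Gamma^{-1}\succeq\Sigma_l^{-1}/16$ and $\log|\Gamma|\ge\log|S_l|-p\log4$. With $\tau=1/32$ and $y=\Sigma_l^{-1/2}(X_i-X_j)$,
$$h_\Gamma(i,j)\ge\tau\|y\|^2-\tfrac12\log(|\Sigma_{l'}|/|\Sigma_l|)-Cq .$$
The right side does not involve $\Gamma$. We have $y\sim\mathcal N(\nu,\Omega)$, where $\Omega=I+\Sigma_l^{-1/2}\Sigma_{l'}\Sigma_l^{-1/2}$ and $\nu^T\Omega^{-1}\nu=\rho_{ll'}^2/2$. Moreover,
$$\mathbb Ee^{-\tau\|y\|^2/2}=|I+\tau\Omega|^{-1/2}\exp\big(-\tfrac\tau2\nu^T(I+\tau\Omega)^{-1}\nu\big).$$
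Since $I+\tau\Omega\preceq2\Omega$, Markov's inequality gives, with probability at least $1-n^{-3}$,
$$\tau\|y\|^2\ge\log|I+\tau\Omega|+\rho_{ll'}^2/128-6\log n .$$
Finally, $\log|I+\tau\Omega|\ge\frac12\log|I+\tau\Omega|\ge\frac12\log(|\Sigma_{l'}|/|\Sigma_l|)-Cp$. A union bound over $i,j$ completes the proof. ∎

### A.3. Proof of Theorem 1

The hypotheses force $K\ge9$. In each example the first two clusters have separation $\Delta$, and no pair has less. Put $\gamma=K-\log\Delta^2$, so that $\gamma\ge2\log K+4/\alpha$.

*Step 1: a feasible matrix made of noise.* Let $L=K-1$ in Examples A and B, and $L=K$ in Example C. Set $U=G_1^*\cup\dots\cup G_L^*$ and $N=Lm$. For $i\in U$, let $\zeta_i$ consist of the last $p-1$ coordinates of $X_i$, centered over $U$. Their covariance $\Xi$ satisfies $\|\Xi-I\|\le\varepsilon$. Define
$$\tilde Z_{ij}=\frac{1+\beta\,\zeta_i^T\zeta_j}{N}\quad(i,j\in U),\qquad\beta=\frac{L-1}{\operatorname{tr}\Xi}.$$
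This matrix is positive semidefinite, has unit row sums and has trace $L$.

It is also nonnegative w.h.p. Write $r=p-1$. The inner product of two independent standard Gaussian vectors in $\mathbb R^r$ has moment generating function $(1-\lambda^2)^{-r/2}\le e^{r\lambda^2}$ for $\lambda^2\le1/2$. It is therefore below $-r/(2K)$ with probability at most $e^{-r/(16K^2)}\le n^{-3}$. Centering changes each inner product by $o(1)$. Hence w.h.p. $\beta\zeta_i^T\zeta_j\ge-1/2-o(1)$ for all $i,j$.

The gain from the noise coordinates is
$$\sum_{i,j\in U}\tilde Z_{ij}\zeta_i^T\zeta_j=N\beta\operatorname{tr}\Xi^2\ge N(L-1)(1-\varepsilon).\tag{7}$$
The sample variance of the first coordinate over $U$ is $\hat V=(1+o(1))V$, where $V=1+\Delta^2(L^2-1)/12$. In particular, $\hat V\le v/4$.

Write $\Gamma\approx\Gamma'$ if $(1-\varepsilon)\Gamma'\preceq\Gamma\preceq(1+\varepsilon)\Gamma'$. Suppose that $\Gamma\approx\Lambda_{v'}$ and $\hat V/v'=O(1)$. Then
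$$N^{-1}\langle c_\Gamma,\tilde Z\rangle\le p-L+\log v'+\hat V/v'+o(1).\tag{8}$$
For $\Gamma=\Lambda_{v'}$, this follows by expanding the squared distances and using (7) and $\tilde Z\succeq0$. Passing to $\Gamma\approx\Lambda_{v'}$ costs $O(p\varepsilon)=o(1)$.

*Step 2: the first iterate beats the truth.* We claim that
$$F(\mathbf Z^{(1)},\boldsymbol\Gamma^{(0)})\le F^*-\gamma+2\log K+3/\alpha\le F^*-1.\tag{9}$$
It suffices to exhibit a feasible tuple with this value. Components not mentioned below are zero.

In Example A, $\Gamma_K^{(0)}\approx\Lambda_v$. Take $Z_K=\tilde Z\oplus(J/m)$.

In Example B, let $i_0$ be the misplaced point and let $\bar X_1$ be the sample mean of $G_1^*$. Then
$$\Gamma_1^{(0)}=\frac m{m+1}S_1+\frac m{(m+1)^2}dd^T,\qquad d=X_{i_0}-\bar X_1=\sqrt{m(v-1)}\,e_1+O(\sqrt q).$$
Conjugating by $\Lambda_v^{-1/2}$ gives $I+O(\sqrt{q/m})$, so $\Gamma_1^{(0)}\approx\Lambda_v$. Also $\Gamma_2^{(0)}=S_2\approx I$. Take $Z_1=\tilde Z\oplus0$ and $Z_2=0\oplus(J/m)$.

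In both examples the last cluster costs $p+\log|\Sigma_K|+o(1)$ per point, and $F^*=p+K^{-1}\log|\Sigma_K|+o(1)$. By (8),
$$F-F^*\le\tfrac LK\big(\log v-L+\tfrac14\big)+o(1)\le-\gamma+2\log K+3 .$$

In Example C, Chernoff's bound shows that the first initial group has size $m'=(1+o(1))m$ and contains at least $(1-o(1))\alpha m/K$ points of each cluster. Let $v'-1$ be the variance, over this group, of the first coordinates of the true centroids. Then $(1-o(1))\alpha V\le v'\le v$. Conditionally on the initial labels,
$$\Gamma_1^{(0)}=(v'-1)e_1e_1^T+e_1b^T+be_1^T+\Xi',\qquad b\sim\mathcal N\big(0,(v'-1)I/m'\big),$$
where $\Xi'$ is the sample covariance of $m'$ standard Gaussian vectors. Thus $\Gamma_1^{(0)}\approx\Lambda_{v'}$ w.h.p. Taking $Z_1=\tilde Z$ in (8) gives $F-F^*\le-\gamma+2\log K+1/\alpha+o(1)$. This proves (9).

The same computations for the other groups show that w.h.p. all initial covariances dominate $I/2$. They are therefore admissible.

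*Step 3: the run never returns.* By monotonicity, the bound (9) holds at every later step. It also holds for any admissible joint minimizer.

On the other hand, suppose $\sum_kZ_k=Z^*$. Each $Z_k$ is block diagonal, since its entries are nonnegative. It is constant on blocks, since $0\preceq Z_k\preceq Z^*$. Therefore $\langle h_{\Gamma_k},Z_k\rangle$ is a nonnegative combination of the numbers $D_l(\Gamma_k)$. By (5), $F\ge F^*$ for all positive definite covariances. This proves the first conclusion.

*Step 4: the overlap.* Let $\mathbf Z$ be feasible and $\boldsymbol\Gamma$ admissible. Set $u_{ij}=-10\log K$ within clusters and $u_{ij}=\log\Delta^2-10\log K$ between clusters. Summing Lemma 7 over the $K^2$ blocks gives $\|(u-g_{\Gamma_k})_+\|_F\le Cm$. Since $\sum_k\|Z_k\|_F\le K$,
$$\frac1n\sum_k\langle g_{\Gamma_k},Z_k\rangle\ge(1-\omega)\log\Delta^2-10\log K-C .$$
By (5) and (6), $\langle Q,Z\rangle\le nK(1-\omega)$. Hence
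$$F\ge F^*-\gamma(1-\omega)-10\log K-C .$$
Comparing with (9) gives $\gamma\omega\le12\log K+C/\alpha$. ∎

### A.4. Proof of Proposition 2

Keep the notation of A.3, with $L=K-1$. Note that $K\ge\log\Delta^2\to\infty$.

Let $H$ be the projection onto the span of the $p-1$ coordinate vectors of $(\zeta_i)_{i\in U}$, extended by zero outside $U$. Put $\Pi=Z^\circ+H$, a projection of rank $p+1$. Let $f$ be the first coordinate of the data on $U$, centered and divided by $\sqrt v$. Then $\|f\|^2\le N/4$ and $|f_i|\le1/2$.

The range of $H$ is a uniformly random subspace of the centered vectors on $U$, independent of $f$. Markov's inequality therefore gives, w.h.p.,
$$\|Hf\|^2\le\varepsilon N,\qquad\|(Z^*-Z^\circ)H\|_F=o(1).\tag{10}$$

*Step 1: an approximate certificate for the wrong solution.* Let $y_i$ be $\Lambda_v^{-1/2}X_i$, centered separately over $U$ and over $G_K^*$. Define
$$b_i=\log v+\|y_i\|^2+NZ^\circ_{ii}\le Cp,\qquad W_\Gamma=c_\Gamma-\tfrac12(b\mathbf 1^T+\mathbf 1b^T)+NI .$$
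On feasible tuples, $\sum_k\langle W_{\Sigma_k},Z_k\rangle$ differs from $nF(\mathbf Z,\boldsymbol\Sigma)$ by a constant. We claim that, for $\Gamma\in\{I,\Lambda_v\}$ and doubly nonnegative $Y$,
$$\langle W_\Gamma,Y\rangle\ge\tfrac m2\langle I-\Pi,Y\rangle-3\varepsilon N\operatorname{tr}Y.\tag{11}$$
Since $Y$ is nonnegative, we may decrease entries of $W_\Gamma$ when proving this.

For $\Gamma=\Lambda_v$, the entries between $U$ and $G_K^*$ are at least $\frac12(\Delta-C\sqrt p)^2-Cp\ge0$. Set them to zero. What remains is $N(I-Z^\circ)$ minus the Gram matrices of the $y_i$ on $U$ and on $G_K^*$.

On $U$, the Gram matrix is at most $(1+\varepsilon)NH+ff^T$, and
$$ff^T\preceq2(I-H)ff^T(I-H)+2Hff^TH .$$
On $G_K^*$, it is at most $2m(I-J/m)$. By (10), the two Gram matrices together are at most $\frac N2(I-\Pi)+(1+3\varepsilon)NH$. This proves (11) for $\Lambda_v$.

For $\Gamma=I$, all entries between distinct clusters are nonnegative for the same reason, so only diagonal blocks matter. On a block $l\le L$, the entries of $W_I$ dominate those of
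$$NI-(1+\log v)J-(y_i^Ty_j)_{i,j\in G_l^*}.$$
The last matrix has norm at most $3m/2$, and $\log v\le L-3$. The displayed matrix is therefore at least $\frac m2I$.

On block $K$, the entries of $W_I-NI$ are at least $-Cp$. They are negative only if the two first coordinates differ by at most $C\sqrt p$. By Lemma 6(3), each row has at most $Cm(\sqrt{p/v}+\varepsilon)$ such entries. The entrywise negative part thus has operator norm at most $Cm(p^{3/2}/\sqrt v+p\varepsilon)=o(m)$. This proves (11) for $I$.

*Step 2: the leading eigenspace.* By (7), $\langle W_{\Lambda_v},\tilde Z\oplus(J/m)\rangle\le\varepsilon NK$. Optimality and (11) give
$$\delta:=\langle I-\Pi,\hat Z\rangle\le8\varepsilon K^2 .$$
The eigenvalues of $\hat Z$ lie in $[0,1]$, and the largest $p+1$ of them sum to at least $K-\delta$. Hence the $K$-th is at least $1/(2p)$. It follows that $\|(I-\Pi)\Phi\|_F^2\le2p\delta=o(1)$. Together with (10), this proves the first assertion.

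*Step 3: the $K$-means objective.* A partition with membership matrix $Z'$ has objective $K-\|Z'\Phi\|_F^2$. For the true partition this is $K-\|Z^\circ\Phi\|_F^2-o(1)$.

Choose a unit vector $z$ in the range of $\Phi$ with $Z^\circ z=0$. Then $\|z-Hz\|=o(1)$, and $Hz=N^{-1/2}(\nu^T\zeta_i)_{i\in U}$ with $\|\nu\|=1+o(1)$. By Lemma 6(3), at least half of the $i\in U$ satisfy $|\nu^T\zeta_i|\ge1/2$. Thus $\sum_{i\in U}|z_i|\ge\sqrt N/5$.

Split $U$ by the sign of $z_i$, keep $G_K^*$ apart, and refine arbitrarily into $K$ groups. The resulting $Z'$ satisfies $\|(Z'-Z^\circ)\Phi\|_F\ge\|Z'z\|\ge1/5$. Its objective is smaller than that of the true partition by at least $1/25-o(1)$. ∎

### A.5. Proof of Theorem 3 and Corollary 4

We first derive an inequality that will also give Theorem 5. Let $0\le u\le n^{1/10}$, and suppose $\Delta^2\ge C_2(K^{10}e^u+q)$ for a sufficiently large absolute constant $C_2$. Fix an admissible $\Gamma$ and a doubly nonnegative $Y$. Let
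$$\mathcal B=\{l:D_l(\Gamma)>1\}$$
be the set of clusters that $\Gamma$ fits poorly. Let $Q^{\mathcal B}$ retain only the blocks $Q_{ll'}$ with distinct $l,l'\in\mathcal B$. We bound three kinds of blocks in $\langle h_\Gamma,Y\rangle$.

* By Lemma 8, the diagonal blocks contribute at least $\frac14\sum_{l\in\mathcal B}t_l-C_1\chi(Y)$.
* If $l\ne l'$ and at least one of them is outside $\mathcal B$, then Lemma 9 and symmetry show that every entry of $(h_\Gamma)_{ll'}$ is at least $u$.
* If $l\ne l'$ both lie in $\mathcal B$, use $h_\Gamma\ge u-(u-g_\Gamma)_+-Q$. By Lemma 7, the middle term has Frobenius norm at most $m/(8K)$ on this block. Positive semidefiniteness gives $m\|Y_{ll'}\|_F\le\sqrt{t_lt_{l'}}$. The total loss from the middle terms is therefore at most $\frac1{8K}(\sum_{l\in\mathcal B}\sqrt{t_l})^2\le\frac18\sum_{l\in\mathcal B}t_l$.

Adding these bounds gives
$$\langle h_\Gamma,Y\rangle\ge u\,\theta(Y)-C_1\chi(Y)+\frac18\sum_{l\in\mathcal B}t_l-\langle Q^{\mathcal B},Y\rangle.\tag{12}$$

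For Theorem 3, take $u=K+C_1+1$. By (6),
$$\langle h_\Gamma,Y\rangle\ge(K+C_1+1)\theta(Y)-(K+C_1)\chi(Y).$$
Apply this to each pair $(\Gamma_k,Z_k)$ and sum using (5). This proves (3). The $S_l$ are admissible, and together with the true partition they attain $F^*$. Hence every joint minimizer has $\omega(Z)=1$, that is, $Z=Z^*$.

For the oracle program, compare its solution with the true partition. Inequality (3) gives
$$1-\omega(\hat Z)\le\frac1K\sum_lD_l(\Sigma_l)\le C\max_l\|\Xi_l-I\|_F^2\le\frac{Cpq}m\le n^{-4/5}.$$

In Corollary 4, the hypotheses force $K\to\infty$. The case $c<1$ follows from Theorem 1. For $c>1$, Theorem 3 applies. In both examples, every $\Sigma_l$ is matched by some initial covariance up to relative error $O(\sqrt{q/m})$. Assigning each true cluster to such a covariance is feasible and has value $F^*+O(pq/m)$. Monotonicity and (3) then give $1-\omega(Z^{(s)})=O(pq/m)$. ∎

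### A.6. Proof of Theorem 5

For a partition, each $Z_k$ has the form $Y=yy^T$ with $y\ge0$. For such matrices we can improve (6).

Put $\sigma^2=C_3\log K$ and
$$\eta^2=\max_l\sup_{\|\nu\|=1}\frac1m\sum_{i\in G_l^*}(\nu^Tx_i-\sigma)_+^2 .$$
Applying (4) to $f=\nu^T\xi+1-\sigma$ gives $\eta^2\le Ce^{-(\sigma-1)^2/2}+Cq\varepsilon$. For a large absolute constant $C_3$ and all large $n$, it follows that $K(2\sigma\eta+\eta^2)\le1/8$.

Let $b_l=\sum_{i\in G_l^*}y_ix_i$. Since $y\ge0$ and $\sum_{i\in G_l^*}y_i=\sqrt{w_l}$, every unit vector $\nu$ satisfies
$$\nu^Tb_l\le\sigma\sqrt{w_l}+\sum_{i\in G_l^*}y_i(\nu^Tx_i-\sigma)_+\le\sigma\sqrt{w_l}+\eta\sqrt{t_l}.$$
We also have $w_l\le t_l$ and $\theta(Y)=\sum_{l\ne l'}\sqrt{w_lw_{l'}}$. Therefore
$$\langle Q^{\mathcal B},Y\rangle\le\sum_{\substack{l,l'\in\mathcal B\\ l\ne l'}}\|b_l\|\|b_{l'}\|\le\sigma^2\theta(Y)+\frac18\sum_{l\in\mathcal B}t_l .$$

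Now use (12) with $u=\sigma^2+C_1+1$. Its separation requirement is of the form $K^{O(1)}+O(q)$, and it yields
$$\langle h_\Gamma,Y\rangle\ge(C_1+1)\theta(Y)-C_1\chi(Y).$$
Summing over the $K$ groups and using (5) proves (3). ∎
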